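# Combinatorial Discrepancy Determines the Calibration Error of Balancing Weights under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights adapt conformal calibration to a new population by matching source covariates to unlabeled target covariates. The existing guarantee for a general balancing criterion contains the full sampling error of that criterion and leaves the attainable imbalance undetermined. We determine the calibration error for every bounded integral probability metric, with no model for the density ratio. Up to logarithmic factors, the contribution of the criterion is the combinatorial discrepancy of its test functions divided by the sample size. This quantity is often polynomially smaller than the sampling error. Lower bounds show that it is unavoidable for capped response-free weights and, up to a subpolynomial factor, for arbitrary estimators. Polynomial rates are characterized without logarithmic loss. In particular, capped balancing weights estimate the target score distribution at the root-$n$ rate exactly when the discrepancy of $k$ points is $O(\sqrt k)$. Marginal coverage can converge faster. Its error has exact order $n^{-1/2-1/(2d)}$ for halfspace balancing in dimension $d\ge2$, and is $n^{-1}$ up to logarithms for box balancing when the test covariate joins the target sample.

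## 1 Introduction

Split conformal prediction takes its cutoff from the scores of a calibration sample. If the covariate law changes at deployment, these scores must be reweighted. The true density ratio restores validity (Tibshirani et al., 2019). With an estimated ratio, the guarantees lose its $L^1$ error (Lei & Candès, 2021; Wang & Goel, 2026), or a root-$n$ term plus a product of nuisance errors (Yang et al., 2024). Balancing methods avoid a ratio model by choosing weights that bring the two covariate samples close in some criterion $D$ (Huang et al., 2007).

Anonymous (2026) extends the kernel analysis of Laghuvarapu et al. (2026) to general criteria. In the notation introduced below, their Theorem 1 states that response-free weights $\pi$ satisfy, with probability at least $1-\delta$,

$$\|\widehat F_\pi-F\|_\infty\le B_DD(\widehat P_\pi,\widehat Q_m)+2\varepsilon_D+B_D\mathfrak r_{m,D}(\delta/2)+\frac{c_\delta}{\sqrt{\mathrm{ESS}(\pi)}}.\tag{1}$$

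Here $c_\delta=4+\sqrt{\log(2/\delta)/2}$, and $\mathfrak r_{m,D}$ bounds the distance in $D$ between the target sample and its law. Even perfect balance leaves this sampling error in (1). The usual comparison with the true ratio (Yu & Szepesvári, 2012) bounds the first term only by an error of the same size.

Faster rates are known in special settings. Coverage errors of order $1/n$ are possible when the shift is determined by finitely many groups or features (Bhattacharyya & Barber, 2024; Gibbs et al., 2025). Weighted random points can beat Monte Carlo integration in kernel spaces (Bach, 2017; Hayakawa et al., 2022). Thinning can make two samples from the same law agree closely on boxes (Smirnov & Vershynin, 2025). These results do not identify the attainable error for a general criterion.

Our starting point is to pool the two samples and sign each point by its origin. The signs are random, so they leave a Monte Carlo imbalance. An experimenter free to choose the signs could reduce it to the combinatorial discrepancy. We show that keeping the random signs and adjusting bounded nonnegative weights does essentially as well.

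There are three results. **(i) A sharper bound for every criterion.** Theorem 1 replaces both the imbalance and the target radius in (1) by one explicit quantity, and also gives marginal coverage errors below $n^{-1/2}$. **(ii) Matching lower bounds.** Theorem 2 applies to each criterion separately, even when the target covariate law is known. **(iii) An exact criterion for polynomial rates.** Corollary 1 shows that a rate $n^{-\beta}$ is attainable precisely when the combinatorial discrepancy is $O(k^{1-\beta})$.

Appendix A discusses the origins of the tools. Appendices B–F contain the proofs.

## 2 Setup and calibration target

### 2.1 Samples and scores

Let $P$ and $Q$ be the source and target laws on a covariate space $\mathcal X$. We observe independent source pairs $(X_i,Y_i)_{i\le n}$ and, independently, target covariates $Z_1,\dots,Z_m\overset{\mathrm{iid}}\sim Q$. The law of $Y$ given $X$ is the same in both domains. The score $S$ is fixed, so any independent training data are conditioned on. Put

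$$S_i=S(X_i,Y_i),\qquad h_s(x)=\Pr\{S(X,Y)\le s\mid X=x\},\qquad F(s)=Qh_s,$$

where $Qf=\int f\,dQ$. Write $\widehat P_n$ and $\widehat Q_m$ for the empirical covariate laws.

Weights $\pi$ are nonnegative and sum to one. They are *response-free* if they depend only on covariates and independent randomness. Define

$$\widehat P_\pi=\sum_i\pi_i\delta_{X_i},\qquad \widehat F_\pi(s)=\sum_i\pi_i\mathbf 1\{S_i\le s\},\qquad \mathrm{ESS}(\pi)=\Big(\sum_i\pi_i^2\Big)^{-1}.$$

The constants $c,C>0$ are universal unless stated otherwise. Suprema of random quantities are assumed measurable.

### 2.2 Score-distribution error and coverage error

For a level $\tau\in(0,1)$, let $\widehat q=\inf\{s:\widehat F_\pi(s)\ge\tau\}$. The prediction set at $x$ is $\{y:S(x,y)\le\widehat q\}$. We study the *CDF error* $\|\widehat F_\pi-F\|_\infty$ and the *coverage error*

$$\big|\Pr\{S(X_{n+1},Y_{n+1})\le\widehat q\}-\tau\big|,$$

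where $(X_{n+1},Y_{n+1})$ is a target pair and the probability is over all the data.

In *standard calibration*, the test pair is independent of the data, as in Anonymous (2026). In *augmented calibration*, the test covariate serves as $Z_m$, and the weights are symmetric in $Z_1,\dots,Z_m$. This needs no refitting when the target sample is itself the batch to be predicted.

## 3 Balancing weights and their geometry

### 3.1 The criterion and the estimator

Let $\mathcal F$ be a convex, symmetric class of measurable functions that is closed under adding constants. For a signed measure $v$ of total mass zero, set

$$\|v\|_D=\sup_{f\in\mathcal F}\int f\,dv,\qquad D(P',Q')=\|P'-Q'\|_D.$$

Every balance–transfer pair of Anonymous (2026) yields such a criterion by taking $\mathcal F$ to be the unit ball of its seminorm, enlarged by constants. The resulting criterion is no larger than the original one, and the two coincide for kernel and energy distances.

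We use their estimator. For a cap $B_w\ge2$, let $\Delta_n(B_w)$ be the set of weights with $\max_i\pi_i\le B_w/n$. For $\lambda\ge0$, let

$$\widehat\pi\in\operatorname*{argmin}_{\pi\in\Delta_n(B_w)}\Big\{D^2(\widehat P_\pi,\widehat Q_m)+\lambda n\sum_i\pi_i^2\Big\},\tag{2}$$

with ties broken by least Euclidean norm.

### 3.2 The Radon profile

For $k\ge1$, define

$$\rho_k=\sup_{x_0,\dots,x_k\in\mathcal X}\ \min\Big\{\Big\|\sum_{i=0}^kv_i\delta_{x_i}\Big\|_D:\ \sum_iv_i=0,\ \sum_i|v_i|=2\Big\}.$$

Thus any $k+1$ points carry two disjointly supported probability vectors at distance at most $\rho_k$. We call this nonincreasing sequence the *Radon profile*, since Radon's theorem says that $\rho_{L+1}=0$ for a criterion built from $L$ features. The first term $\rho_1$ is the largest oscillation of a function in $\mathcal F$. We assume $0<\rho_1<\infty$.

For real $N\ge1$, our upper and lower bounds use

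$$\Gamma(N)=\int_0^1\rho_{\lceil Nx\rceil}\log^2(e/x)\,dx,\qquad \Lambda(N)=\max_{1\le k\le N}\frac{k\rho_k}{N}.$$

Direct integration gives

$$\rho_1/N\le\Lambda(N)\le\Gamma(N)\le C\Lambda(N)\log^3(eN).\tag{3}$$

If $\rho_k\asymp k^{-\beta}$ with $0\le\beta<1$, then $\Gamma(N)\asymp\Lambda(N)\asymp N^{-\beta}$, with no logarithm.

### 3.3 Relation to combinatorial discrepancy

After rescaling, we can write $D(P',Q')=\sup_{\varphi\in\mathcal T}|P'\varphi-Q'\varphi|$ for a family $\mathcal T$ of $[0,1]$-valued functions containing the constant $1$. Its combinatorial discrepancy is

$$\mathrm{disc}_k=\sup_{l\le k}\ \sup_{x_1,\dots,x_l}\ \min_{\sigma\in\{\pm1\}^l}\ \sup_{\varphi\in\mathcal T}\Big|\sum_i\sigma_i\varphi(x_i)\Big|.$$

**Proposition 1.** *For all integers $k,N\ge1$,*

$$\frac{k\rho_k}{8}\le\mathrm{disc}_k\le C\Big(1+\sum_{j\le k}\rho_j\Big),\qquad\qquad \Gamma(N)\le C\sup_Q E\,D(\widehat Q_N,Q).$$

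Hence $\Gamma(N)$ agrees with $\mathrm{disc}_N/N$ up to logarithmic factors and an additive $1/N$. It never exceeds a constant multiple of the distribution-free sampling error of $D$.

## 4 Coverage analysis

### 4.1 Transfer for arbitrary response-free weights

We keep the approximation condition behind (1), without compactness.

**Assumption 1.** *For every $s$ there is $g_s\in B_D\mathcal F$ with $\sup_x|h_s(x)-g_s(x)|\le\varepsilon_D$.*

Set $N=\min\{2n/B_w,\,m\}$ and suppose $N\ge1$. All statements about coverage error also assume that $h_s(x)$ is continuous in $s$.

**Proposition 2.** *Under Assumption 1, let $\pi$ be response-free and put $b=B_DD(\widehat P_\pi,\widehat Q_m)+2\varepsilon_D$.*

*(a) With probability at least $1-\delta$, the CDF error is at most $b+c_\delta\{m^{-1/2}+\mathrm{ESS}(\pi)^{-1/2}\}$.*

*(b) If $\pi\in\Delta_n(B_w)$, standard calibration has coverage error at most $2(Eb^2)^{1/2}+CN^{-3/4}$.*

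*(c) If $\pi\in\Delta_n(B_w)$, augmented calibration has coverage error at most $Eb+B_w/n$.*

The criterion now enters only through the achieved imbalance. The main task is to bound that imbalance.

### 4.2 Finite-sample bounds for the fitted weights

Let $\eta=\sup_A\{Q(A)-\tfrac12B_wP(A)\}$. This overlap defect is zero whenever $dQ/dP\le B_w/2$.

**Theorem 1.** *For every criterion in Section 3, all laws $P,Q$, and every $p\ge1$,*

$$\Big\|\min_{\pi\in\Delta_n(B_w)}D(\widehat P_\pi,\widehat Q_m)\Big\|_{L^p}\le C\Big\{\Gamma(N)+\rho_1\eta+\frac{p\rho_1}{N}\Big\}.\tag{4}$$

*Under Assumption 1, put*

$$\mathcal E=B_D\big\{\Gamma(N)+\rho_1\eta+\sqrt{\lambda B_w}\big\}+\varepsilon_D.$$

*Then the weights (2) have the following properties.*

*(a) With probability at least $1-\delta$,*

$$\|\widehat F_{\widehat\pi}-F\|_\infty\le C\Big\{\mathcal E+\sqrt{\frac{\log(6/\delta)}{N}}+\frac{B_D\rho_1\log(6/\delta)}{N}\Big\}.$$

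*(b) Standard calibration has coverage error at most $C(\mathcal E+N^{-3/4})$.*

*(c) Augmented calibration has coverage error at most $C(\mathcal E+N^{-1})$.*

The theorem needs no smoothness of the ratio, no covariate density and no Hilbert structure. The estimator does not use the Radon profile. Any $\lambda\le\Gamma(N)^2/B_w$, including zero, gives the full rate.

### 4.3 Lower bounds and exact rate criteria

For $B\ge2$, let $\mathcal M(B)$ contain all models with $Q\le BP$ whose conditional score laws are continuous and satisfy $h_s\in\mathcal F$ for all $s$. In this subsection $N=n/B\ge1$. This agrees with the earlier definition when $B_w=2B$ and $m\ge n/B$.

**Theorem 2.** *Fix $R\ge1$. The following worst-case bounds over $\mathcal M(B)$ hold for every $m$, even if $Q$ is known. The constants depend only on $R$, $\tau$ and $\rho_1$.*

*(a) Every response-free rule with values in $\Delta_n(RB)$ has expected CDF error at least $c\{N^{-1/2}+\Lambda(N)\}$. In either calibration mode, its coverage error is at least $c\Lambda(N)-C/N$.*

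*(b) Put $\Lambda^-(N)=e^{-C\sqrt{\log(eN)}}\Lambda(N)$. Every estimator of $F$, with unrestricted use of the source responses, has expected CDF error at least $c\{N^{-1/2}+\Lambda^-(N)\}$.*

*(c) Let $\widehat q$ be any cutoff computed from the data, the test covariate and independent randomness. Suppose that in every model $F(\widehat q)\in[\tau/2,(1+\tau)/2]$ with probability at least $1-R/N$. Then its coverage error is at least $c\Lambda^-(N)-C/N$.*

Some condition is needed in (c), because a coin toss between the empty set and the whole space has no coverage error.

The approximation term is also covered. The class allowed by Assumption 1 defines a criterion of its own, whose profile is $B_D\rho_k+2\varepsilon_D$ when $\mathcal X$ is infinite. Theorem 2 applies to that criterion.

**Corollary 1.** *Fix $B\ge2$, $\tau\in(0,1)$ and $\beta\in(0,1)$, and let $m=n$. With errors taken in the worst case over $\mathcal M(B)$, the following are equivalent.*

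1. *$\mathrm{disc}_k=O(k^{1-\beta})$.*
2. *$\rho_k=O(k^{-\beta})$.*
3. *Augmented calibration with (2), $B_w=2B$ and $\lambda=0$ has coverage error $O(n^{-\beta})$.*
4. *Some response-free weights with a fixed cap have coverage error $O(n^{-\beta})$.*

*For $\beta\le3/4$, standard calibration may be used in statement 3. For $\beta\le1/2$, expected CDF error may replace coverage error in statements 3 and 4.*

### 4.4 Specializations

Table 1 evaluates the bound for several criteria. The calculations are in Appendix F.

**Table 1.** Orders of magnitude. Constants in the last two rows depend on $d$.

| Test functions | Usual bound on $\mathfrak r_{N,D}$ in (1) | Bound on $\Gamma(N)$ |
|---|---|---|
| The $[0,1]$-valued members of a linear space of dimension $L\le N$ | $\sqrt{L/N}$ | $(L/N)\log^2(eN/L)$ |
| $L\le N$ features with values in $[0,1]$ | $\sqrt{\log(2L)/N}$ | $(\sqrt L/N)\log^2(eN/L)$ |
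| $L\ge N$ features with values in $[0,1]$ | $\sqrt{\log(2L)/N}$ | $\sqrt{\log(2L/N)/N}$ |
| Halfspaces in $\mathbb R^d$, $d\ge2$ | $N^{-1/2}$ | $N^{-1/2-1/(2d)}$, sharp |
| Axis-parallel boxes in $\mathbb R^d$ | $N^{-1/2}$ | $N^{-1}\log^{d+5/2}(eN)$ |

**Single-index and tree models.** Suppose each $h_s$ is a monotone function of an unknown linear index. Its level sets are halfspaces, so Assumption 1 holds for halfspace balancing with $B_D=1$ and $\varepsilon_D=0$. Standard calibration then has coverage error $O(N^{-1/2-1/(2d)})$ under any shift with $dQ/dP\le B_w/2$. Box balancing similarly covers tree ensembles with bounded total absolute leaf weight.

**Oscillating shifts.** In the circular model of Anonymous (2026, Theorem 2), $m=n$, $B_w=5$, the ratio is $1+0.8\cos(K\theta)$, and $h_s$ is affine in $\cos(K\theta)$. Their Matérn bound is $O_p\{(\log n)^{5/2}/\sqrt n\}$ at $K=\lceil\log n\rceil$. Balance instead the features $(1+\cos j\theta)/2$ for $j\le L$, with $\lambda=0$. Theorem 1 gives CDF error $O_p\{\sqrt{\log(2+L/n)/n}\}$ at every unknown $K\le L$. The rate is root-$n$ for $L=O(n)$, and consistency persists whenever $\log L=o(n)$.

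## 5 Discussion

The sampling error of a balancing criterion overstates the difficulty of calibration, because bounded weights can cancel much of it. What remains is the imbalance that an optimal assignment of points to two groups would also leave. Bounds from discrepancy theory therefore translate directly into upper and lower bounds for coverage.

**Limitations and future work.** For irregular profiles, or rates near $1/N$, our bounds can differ by the factor $\log^3(eN)$ in (3). The lower bounds for unrestricted procedures lose a further subpolynomial factor. We do not claim optimality of the $N^{-3/4}$ remainder, or of the dependence on $m$ when $m\ll n/B$. As in (1), the constants of Assumption 1 are generally unknown. Evaluating some criteria, including the halfspace distance, is expensive in high dimension.

## A Related methods and origins of the tools

**Shattering and offsets.** The Radon profile is a form of the inverse fat-shattering function (Alon et al., 1997). The link between shattering and $\ell_1$ lower estimates appears in Mendelson & Schechtman (2004). Sampling error is controlled by the square root of the shattering function (Rudelson & Vershynin, 2006), whereas noiseless prediction can depend on it linearly (Bartlett & Long, 1998). Inequality (4) obtains the linear behavior from one weight vector, uniformly over $\mathcal F$. Its proof uses offset symmetrization (Liang et al., 2015; Zhivotovskiy & Hanneke, 2018).

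**Discrepancy.** Mendelson (2011) bounds hereditary discrepancy below by shattering, and Dadush et al. (2018) characterize it by volumes up to a logarithm. The discrepancy comparison in Proposition 1 is a close relative of these results, proved here for completeness. Obtaining partial colorings by optimization follows Eldan & Singh (2018).

**Coverage and lower bounds.** Lemma 2 follows the proof of Lemma 1 in Anonymous (2026). Lemma 3 adapts the swapping argument of Bhattacharyya & Barber (2024). The exponent $3/4$ arises as in Bahadur (1966). Moment-matching priors go back at least to Lepski et al. (1999), and Aronow & Lopatto (2026) use them with an unknown rough design. Coverage conditional on the calibration data still fluctuates at the root-$n$ scale (Pournaderi, 2026), so our faster rates concern marginal coverage only.

## B Separated sets and combinatorial discrepancy

Fix points $x_1,\dots,x_M$ and identify a vector $v$ with $\sum_iv_i\delta_{x_i}$. For $1\le k\le M$, let $\mathcal A_k$ consist of the sets $A\subseteq[M]$ with the following property: there are $E\subseteq[M]$ with $|E|\le k$ and $f\in\mathcal F$ such that

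$$f(x_i)-f(x_j)>\rho_k\qquad\text{for all }i\in A\setminus E,\ j\in A^c\setminus E.$$

**Lemma 1.** *$|\mathcal A_k|\le(2eM/k)^{2k}$.*

*Proof.* Fix $E$, and suppose the possible sets $A\setminus E$ shatter some $k+1$ indices. On these indices choose a zero-sum $v$ with $\|v\|_1=2$ and $\|v\|_D\le\rho_k$. Some $A$ picks out exactly the positive coordinates of $v$. The positive and negative parts of $v$ are probability vectors, so the corresponding $f$ satisfies $\sum_iv_if(x_i)>\rho_k$. This is a contradiction.

The Sauer–Shelah lemma therefore allows at most $(eM/k)^k$ sets $A\setminus E$. There are at most $(eM/k)^k$ choices of $E$ and $2^k$ choices of $A\cap E$. □

### B.1 Proof of Proposition 1

*Lower bound on discrepancy.* Put $H=\mathrm{disc}_k$. If $H\ge k/2$, use $\rho_k\le1$. Otherwise, take any $k+1$ points and sign $k$ of them optimally. Since $1\in\mathcal T$, replacing at most $H$ signs by zero produces a zero-sum $v$. It has $\|v\|_1\ge k/2$ and $\|v\|_D\le2H$. Normalizing gives $\rho_k\le8H/k$.

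*Upper bound on discrepancy.* Given at most $k$ points, start from the fractional coloring $z=0$. Suppose that $M\ge20$ coordinates lie in $(-1,1)$, and work only on these. Put $j=\lfloor M/20\rfloor$ and $\rho=\rho_j+1/k$. Lemma 1 gives $|\mathcal A_j|\le(40e)^{M/10}<2^M$. Choose signs $\sigma$ with $\{i:\sigma_i=1\}\notin\mathcal A_j$, and maximize

$$\rho\langle\sigma,v\rangle-\|v\|_D\qquad\text{subject to }\sum_iv_i=0,\quad z+v\in[-1,1]^M.$$

Comparison with $v=0$ shows that a maximizer has $\|v\|_D\le2M\rho$.

The optimality conditions give a vector $f$, in the closure of the restrictions of $\mathcal F$, with $f_i=\rho\sigma_i$ whenever $|z_i+v_i|<1$. The multiplier of the sum constraint is absorbed into $f$ as a constant. If at most $j$ coordinates of $z+v$ were $\pm1$, take them as $E$. Since $2\rho>\rho_j$, a close approximation to $f$ would then put $\{i:\sigma_i=1\}$ in $\mathcal A_j$. Hence more than $M/20$ coordinates of $z+v$ are $\pm1$.

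Replace $z$ by $z+v$ and repeat. A step that reduces the number of free coordinates from $M$ to $M'$ costs at most

$$40\sum_{M'<l\le M}\big(\rho_{\lfloor l/20\rfloor\vee1}+1/k\big).$$

These costs total at most $C(1+\sum_{j\le k}\rho_j)$. Rounding the last nineteen or fewer coordinates adds a constant.

*Comparison with sampling error.* For $k\le N$, let $Q$ be uniform on $k+1$ points that nearly attain $\rho_k$. Each multinomial count has variance $V\ge N/(4k)\ge1/4$ and fourth central moment at most $3V^2+V\le7V^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{V/7}$. Thus $E\|\widehat Q_N-Q\|_1\ge c\sqrt{k/N}$, and

$$\sup_QE\,D(\widehat Q_N,Q)\ge c\rho_k\sqrt{k/N}.$$

Insert this into the definition of $\Gamma$ and use $\int_0^1x^{-1/2}\log^2(e/x)\,dx<\infty$. □

## C Proofs for the transfer results

### C.1 Two facts about independent scores

**Lemma 2.** *Let $T_i$ be independent real variables, $a_i$ constants, and $(I_t)$ nested intervals with union $I$. Then*

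$$\Big\|\sup_t\Big|\sum_ia_i\{\mathbf 1(T_i\in I_t)-\Pr(T_i\in I_t)\}\Big|\Big\|_{L^2}\le4\Big\{\sum_ia_i^2\Pr(T_i\in I)\Big\}^{1/2}.$$

*Proof.* Symmetrization costs a factor $2$. Given the $T_i$, order those lying in $I$ by when they enter the nested family. Every symmetrized sum is then a partial sum of one martingale. Doob's $L^2$ inequality costs another factor $2$. □

**Lemma 3.** *If $\pi$ is response-free and the conditional score laws are continuous, then $|E\widehat P_\pi h_{\widehat q}-\tau|\le E\max_i\pi_i$.*

*Proof.* Condition on all covariates and on the weights. Let $S_i'$ be an independent copy of $S_i$. Since $y\le\widehat q$ exactly when $\widehat F_\pi(y-)<\tau$,

$$Eh_{\widehat q}(X_i)=\Pr\Big\{\sum_{j\ne i}\pi_j\mathbf 1(S_j<S_i')+\pi_i\mathbf 1(S_i<S_i')<\tau\Big\}.$$

The sum over $j\ne i$ has the law of $\widehat F_\pi(S_i-)$, and the scores are almost surely distinct. The probability therefore lies between $\Pr\{\widehat F_\pi(S_i)<\tau\}$ and $\Pr\{\widehat F_\pi(S_i-)<\tau\}$. Multiplying by $\pi_i$ and summing gives

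$$E\widehat F_\pi(\widehat q-)\le E\widehat P_\pi h_{\widehat q}\le E\widehat F_\pi(\widehat q).$$

Both ends are within $\max_i\pi_i$ of $\tau$. □

### C.2 Proof of Proposition 2

Write $G(s)=\widehat F_\pi(s)-\widehat P_\pi h_s$ and $H(s)=(\widehat Q_m-Q)h_s$. Assumption 1 gives $\sup_s|(\widehat P_\pi-\widehat Q_m)h_s|\le b$, so

$$\|\widehat F_\pi-F\|_\infty\le b+\|G\|_\infty+\|H\|_\infty.\tag{5}$$

*(a)* Given the covariates and weights, Lemma 2 bounds the $L^2$ norm of $\|G\|_\infty$ by $4\,\mathrm{ESS}^{-1/2}$. Attach an unobserved score to each $Z_j$. Then $H$ is the conditional mean, given the $Z_j$, of the centered empirical CDF of these scores. Jensen's inequality and Lemma 2 bound the $L^2$ norm of $\|H\|_\infty$ by $4m^{-1/2}$.

Changing $S_i$ moves $\|G\|_\infty$ by at most $\pi_i$, and changing $Z_j$ moves $\|H\|_\infty$ by at most $1/m$. Apply McDiarmid's inequality to each with failure probability $\delta/2$.

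*(c)* By symmetry, the coverage is $Eh_{\widehat q}(Z_m)=E\widehat Q_mh_{\widehat q}$. Lemma 3 gives

$$|E\widehat Q_mh_{\widehat q}-\tau|\le Eb+B_w/n.\tag{6}$$

*(b)* The coverage is $EF(\widehat q)=E\widehat Q_mh_{\widehat q}-EH(\widehat q)$, and (6) still holds. Choose $q_0$ with $F(q_0)=\tau$, so that $EH(q_0)=0$. Define

$$\Omega(u)=\sup_{|F(s)-\tau|\le u}|H(s)-H(q_0)|.$$

Jensen's inequality and Lemma 2, applied on each side of $q_0$, give $\|\Omega(u)\|_{L^2}\le8\sqrt{u/m}$.

Since $F$ is continuous, $U=|F(\widehat q)-\tau|$ is at most the CDF error. By (5),

$$\|U\|_{L^2}\le u_0:=\|b\|_{L^2}+4m^{-1/2}+4\sqrt{B_w/n}.$$

The Cauchy–Schwarz and Chebyshev inequalities now yield

$$|EH(\widehat q)|\le E\Omega(u_0)+\sum_{l\ge1}\|\Omega(2^lu_0)\|_{L^2}\Pr(U>2^{l-1}u_0)^{1/2}\le C\sqrt{u_0/m}.$$

The right side is at most $\|b\|_{L^2}+CN^{-3/4}$. Combine this with (6). □

## D Proof of Theorem 1

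Let $\mathcal G=\{\max(f,0):f\in\mathcal F\text{ vanishes at some point}\}$. It contains zero, and its members take values in $[0,\rho_1]$.

### D.1 A bound for random signs with a linear offset

**Lemma 4.** *For fixed $x_1,\dots,x_M$ and independent uniform signs $\sigma_i$, put*

$$W=\sup_{g\in\mathcal G}\sum_{i=1}^M(\sigma_i-\tfrac17)\,g(x_i).$$

*Then $\|W\|_{L^p}\le C\{M\Gamma(M)+p\rho_1\}$ for all $p\ge1$.*

*Proof.* We decompose $g$ into its level sets. Where the sorted values of $g$ fall quickly, the level sets belong to a small family. Where they fall slowly, the level sets carry little weight.

*Step 1: the small family.* Put $\gamma=1/7$ and $d(A)=\sum_{i\in A}(\sigma_i-\gamma)$. For each $u\in\{1,2,4,\dots\}$ with $u\le M$, set

$$\ell_u=\log(eM/u),\qquad k_u=\lfloor c_0u/\ell_u\rfloor.$$

If $k_u\ge1$, Lemma 1 gives

$$\log|\mathcal A_{k_u}|\le\frac{2c_0u}{\ell_u}\Big(\ell_u+\log\frac{2\ell_u}{c_0}\Big)\le\frac{\gamma^2u}{4}$$

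for a small enough universal $c_0\in(0,1)$. Let $Y$ be the maximum of zero and all $d(A)$ with $k_u\ge1$, $A\in\mathcal A_{k_u}$ and $|A|\ge u$. Since $Ee^{\gamma d(A)}\le e^{-\gamma^2|A|/2}$,

$$Ee^{\gamma Y}\le1+\sum_ue^{-\gamma^2u/4}\le C.$$

Hence $\|Y\|_{L^p}\le Cp$.

*Step 2: the level sets.* Fix $g=\max(f,0)\in\mathcal G$ and rank the points by decreasing $f$. Let $g_1\ge\dots\ge g_M$ be the corresponding values of $g$, set $g_{M+1}=0$, and let $A_l$ contain the first $l$ points. Summation by parts gives

$$\sum_i(\sigma_i-\gamma)g(x_i)=\sum_{l=1}^M(g_l-g_{l+1})\,d(A_l).$$

The coefficients $g_l-g_{l+1}$ are nonnegative and sum to at most $\rho_1$.

Consider the ranks $l\le M$ in $[u,2u)$, for which $d(A_l)\le2u$. If $k_u=0$, they contribute at most $2u\rho_1$. Otherwise divide them into at most $2u/k_u$ consecutive blocks $[a,a')$ of length at most $k_u$. There are two kinds of block.

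- If $g_a-g_{a'}\le\rho_{k_u}$, the block contributes at most $2u\rho_{k_u}$.
- If $g_a-g_{a'}>\rho_{k_u}$, let $E$ contain the ranks strictly between $a$ and $a'$. The values of $f$ at ranks up to $a$ exceed those at ranks from $a'$ on by more than $\rho_{k_u}$; this is vacuous when $a'=M+1$. Every $A_l$ in the block thus lies in $\mathcal A_{k_u}$, and $d(A_l)\le Y$.

All blocks of the second kind together contribute at most $\rho_1Y$. When $k_u\ge1$ we have $k_u\ge c_0u/(2\ell_u)$. Taking the supremum over $g$ therefore gives

$$W\le\rho_1Y+C\sum_uu\,\ell_u\,\rho_{k_u\vee1}.$$

*Step 3: the sum over scales.* Put $y_u=c_0u/(2\ell_u)$. Since $y_{2u}\ge2y_u$, the intervals $(y_u/2,y_u]$ are disjoint subsets of $(0,M]$. On each of them, $\lceil y\rceil\le k_u\vee1$ and $\log(eM/y)\ge\ell_u$. Consequently

$$\frac{c_0}{4}\sum_uu\,\ell_u\,\rho_{k_u\vee1}\le\int_0^M\rho_{\lceil y\rceil}\log^2(eM/y)\,dy=M\Gamma(M).\qquad\square$$

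### D.2 The attainable imbalance

*Duality.* Let $D^*$ be the minimum in (4). The set $\Delta_n(B_w)$ is compact and convex, and $\mathcal F$ is convex. The minimax theorem gives

$$D^*=\sup_{f\in\mathcal F}\Big\{\widehat Q_mf-\max_{\pi\in\Delta_n(B_w)}\widehat P_\pi f\Big\}.$$

The inner maximum fills the caps in decreasing order of $f(X_i)$. If $t$ is the last value to receive weight, the maximum equals $t+B_w\widehat P_n(f-t)_+$. Since $(f-t)_+\in\mathcal G$,

$$D^*\le\sup_{g\in\mathcal G}\{\widehat Q_mg-B_w\widehat P_ng\}.$$

*Thinning.* Put $B=B_w/2$ and $Q_0=Q\wedge BP$. The measure $Q-Q_0$ has mass $\eta$, and $r_0=dQ_0/dP\le B$. Draw $\xi_i\sim\mathrm{Bernoulli}\{r_0(X_i)/B\}$ independently, and set

$$Tg=\frac Bn\sum_i\xi_ig(X_i).$$

For $g\in\mathcal G$ we have $2Tg\le B_w\widehat P_ng$ and $ETg=Q_0g\ge Qg-\rho_1\eta$. Therefore

$$D^*\le\underbrace{\sup_g\{\widehat Q_mg-\tfrac32Qg\}}_{V_1}+\underbrace{\sup_g\{\tfrac32Q_0g-2Tg\}}_{V_2}+\tfrac32\rho_1\eta.$$

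*Symmetrization.* Both suprema are nonnegative. By Jensen's inequality, their $L^p$ norms can only increase if $Q$ and $Q_0$ are replaced by independent copies of $\widehat Q_m$ and $T$. Use the identities

$$a-\tfrac32a'=\tfrac54(a-a')-\tfrac14(a+a'),\qquad \tfrac32a'-2a=\tfrac74(a'-a)-\tfrac14(a+a').$$

Exchanging each observation with its copy at random puts independent signs on the differences and leaves the sums unchanged. Separating the two copies gives offsets $1/5$ and $1/7$. As $g\ge0$, both cases are bounded by the variable $W$ of Lemma 4:

$$\|V_1\|_{L^p}\le\frac{5}{2m}\|W(Z_1,\dots,Z_m)\|_{L^p},\qquad \|V_2\|_{L^p}\le\frac{7B}{2n}\|W(X_i:\xi_i=1)\|_{L^p}.$$

Apply Lemma 4 conditionally on the points. The first bound becomes $C\{\Gamma(m)+p\rho_1/m\}$.

For the second, $M=\sum_i\xi_i$ is binomial with mean at most $n/B$, so $\|M\|_{L^p}\le C(n/B+p)$. The function $\Gamma(x)$ is nonincreasing and at most $5\rho_1$, while $x\Gamma(x)$ is nondecreasing. Hence $M\Gamma(M)\le(M+n/B)\Gamma(n/B)$, with the left side read as zero when $M=0$. It follows that

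$$\|V_2\|_{L^p}\le C\{\Gamma(n/B)+p\rho_1B/n\}.$$

Since $N=\min\{n/B,m\}$, this proves (4).

### D.3 Calibration bounds

Every feasible $\pi$ satisfies $n\sum_i\pi_i^2\le B_w$. Optimality in (2) thus gives

$$D(\widehat P_{\widehat\pi},\widehat Q_m)\le D^*+\sqrt{\lambda B_w},$$

and $\mathrm{ESS}(\widehat\pi)\ge N/2$. With $p=\log(6/\delta)$, Markov's inequality gives $D^*\le e\|D^*\|_{L^p}$ outside an event of probability at most $\delta/2$. Proposition 2(a), at level $\delta/2$, now proves (a).

Taking $p=2$ in (4) and using $\rho_1/N\le\Gamma(N)$ gives $\|b\|_{L^2}\le C\mathcal E$. Parts (b) and (c) follow from Proposition 2. □

## E Proofs of the lower bounds

### E.1 A family of score laws

By passing to the subclass $\mathcal F/\rho_1$ if necessary, assume $\rho_1\le1$. Put $a=\min(\tau,1-\tau)/4$ and $\chi(s)=\min(s,1-s,a)$. If $f\in\mathcal F$ vanishes somewhere, then $|f|\le1$, and

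$$h_s(x)=s+f(x)\chi(s),\qquad 0\le s\le1,\tag{7}$$

is a continuous conditional CDF with $h_s\in\mathcal F$. In this model $F(1/2)=1/2+aQf$. Clipping a cutoff to $[0,1]$ does not change its coverage, which then satisfies

$$\big|Eh_{\widehat q}(X_{n+1})-E\widehat q-aQf\big|\le\Pr\{\widehat q\notin[a,1-a]\}.\tag{8}$$

*Prescribing values of $f$.* Suppose $\rho_k>0$. Choose $k+1$ points whose minimum in the definition of $\rho_k$ is some $\rho'>\rho_k/2$. The restrictions of $\mathcal F$ to these points form a convex set. Its support function is at least $\rho'\|v\|_1/2$ at zero-sum $v$ and is infinite elsewhere. Its closure therefore contains $[-\rho'/2,\rho'/2]^{k+1}$. A convex subset of $\mathbb R^{k+1}$ contains the interior of its closure. So every vector in $[-\rho_k/4,\rho_k/4]^{k+1}$ is the restriction of some $f\in\mathcal F$.

*The root-$N$ term.* Use $k=1$, with $Q=\delta_{x_1}$, $P(x_1)=1/B$ and $P(x_0)=1-1/B$. Take $f(x_0)=0$ and $f(x_1)\in\{0,\rho_1/(4\sqrt N)\}$. The two data laws have Kullback–Leibler divergence at most $1/16$, and their values of $F(1/2)$ differ by $a\rho_1/(4\sqrt N)$. Le Cam's two-point bound gives expected CDF error at least $cN^{-1/2}$ for every estimator.

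*The remaining term.* Let $k$ attain $\Lambda(N)$. If $k=1$, then $\Lambda(N)\le1/N$ and nothing remains to prove. Otherwise put $\epsilon=\rho_k/4$ and $J=\lfloor k/2\rfloor$, so that

$$\epsilon J/N\ge\Lambda(N)/12.$$

Among the $k+1$ points, select $x_0$ and $J$ pairs $(x_j,x_j')$. Below, $f(x_0)=0$, and all probability not assigned to the pairs is placed at $x_0$. Both constructions have $P(x_0)\ge1/2$ and $Q\le BP$.

### E.2 Proof of Theorem 2(a)

Let $\kappa=1/(36R)$ and draw independent uniform signs $\sigma_j$. Set

$$Q(x_j)=Q(x_j')=\frac{\kappa}{2N},\qquad P(x_j)=\frac{(3+\sigma_j)\kappa}{4n},\qquad P(x_j')=\frac{(3-\sigma_j)\kappa}{4n}.$$

The pairs have target mass $\mu=\kappa J/N$. Let $T$ be the weight that the rule places on them, and let $T'$ be its weight on pairs containing at least two source observations. Expectations here include the signs.

The expected number of observations in such pairs is at most $J(3\kappa/2)^2$, and every weight is at most $R/N$. Hence $ET'\le\mu/16$.

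If $ET\le\mu/2$, take $f=\epsilon$ on all the pairs. Then $Qf-E\widehat P_\pi f\ge\epsilon\mu/2$.

If $ET>\mu/2$, take $f(x_j)=\epsilon\sigma_j$ and $f(x_j')=-\epsilon\sigma_j$, so that $Qf=0$. When $X_i$ is the only source observation in its pair, the conditional mean of $f(X_i)$ given all covariates is $\epsilon/3$. Since the weights are response-free,

$$E\widehat P_\pi f\ge\epsilon\{\tfrac13E(T-T')-ET'\}\ge\epsilon\mu/12.$$

In either case, some fixed choice of signs gives a model with

$$|E\widehat P_\pi f-Qf|\ge c\Lambda(N).\tag{9}$$

The bias of $\widehat F_\pi(1/2)$ is $a(E\widehat P_\pi f-Qf)$, which proves the CDF bound.

For coverage, condition on the covariates and weights. The mean of $\widehat F_\pi(a)$ is at most $\tau/2$, and that of $\widehat F_\pi(1-a)$ is at least $(1+\tau)/2$. Both variances are at most $R/N$. Chebyshev's inequality gives $\Pr\{\widehat q\notin[a,1-a]\}\le C/N$. Lemma 3 and (7) then imply

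$$|E\widehat q+aE\widehat P_\pi f-\tau|\le C/N.$$

Combining this with (8) and (9) proves the coverage bound in both modes. □

### E.3 Proof of Theorem 2(b) and (c)

Let $K=\lceil\sqrt{\log(eN)}\rceil$ and $\kappa=e^{-2K}/2$. Draw independent $l_j\sim\mathrm{Binomial}(K,1/2)$ and put $p_j=1+l_j/K$. Define two priors, indexed by $\zeta\in\{\pm1\}$, through

$$Q(x_j)=\frac\kappa N,\qquad P(x_j)=\frac{\kappa p_j}{n},\qquad P(x_j')=\frac{\kappa(2-p_j)}{n},\qquad f(x_j)=\frac{\zeta\epsilon(-1)^{l_j}}{p_j},$$

with $Q(x_j')=0$ and $f(x_j')=0$. The law $Q$ is the same throughout.

*The data laws are close.* Up to the common factor $\kappa/n$, an observation $(x_j,s)$ contributes $p_j+\zeta\epsilon(-1)^{l_j}\chi'(s)$ to the likelihood. An observation at $x_j'$ contributes $2-p_j$. The contribution at $x_0$ is fixed.

Suppose pair $j$ contains fewer than $K$ observations. The part of its likelihood that depends on $\zeta$ is $\zeta(-1)^{l_j}$ times a polynomial in $l_j$ of degree less than $K$. Its prior mean is zero, because the $K$th finite difference annihilates such polynomials.

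The two mixture densities therefore agree unless some pair contains at least $K$ observations. Under both priors, this has probability at most $J(2\kappa)^K\le1/N$. The mixtures are thus within $1/N$ in total variation.

*The targets differ.* We have

$$E\frac{(-1)^{l_j}}{p_j}=2^{-K}K\int_0^1x^{K-1}(1-x)^K\,dx=2^{-K}\binom{2K}{K}^{-1}\ge8^{-K}.$$

The prior mean of $aQf$ is therefore $\zeta\Delta$, where

$$\Delta\ge a\epsilon\kappa J\,8^{-K}/N\ge c\Lambda^-(N).$$

Any estimator of $F(1/2)$ may be clipped to $[0,1]$. Its means under the two mixtures then differ by at most $1/N$, while the prior means of $F(1/2)$ differ by $2\Delta$. Some model has expected error at least $\Delta-1/N$. Together with the root-$N$ bound, this proves (b).

For (c), model (7) has $F(s)\le2s$ and $1-F(s)\le2(1-s)$. The hypothesis therefore gives $\Pr\{\widehat q\notin[a,1-a]\}\le R/N$. The two mixture means of the clipped cutoff differ by at most $1/N$. By (8), the two average coverages differ by at least $2\Delta-(1+2R)/N$. One of them is at least half this far from $\tau$. □

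### E.4 Proof of Corollary 1

Proposition 1 shows that statements 1 and 2 are equivalent. Statement 2 gives $\Gamma(N)=O(N^{-\beta})$, since $x^{-\beta}\log^2(e/x)$ is integrable on $(0,1)$. Theorem 1 then gives statement 3 and its variants; for expected CDF error, integrate the tail bound. Statement 3 implies statement 4.

Finally, statement 4 and Theorem 2(a) give $\Lambda(n/B)=O(n^{-\beta})$. Since $\rho_{\lfloor N\rfloor}\le2\Lambda(N)$, statement 2 follows. □

## F Calculations for Table 1

**Linear spaces.** Here $\rho_k\le1$, and $\rho_k=0$ for $k>L$ by Radon's theorem. Integration gives the first row.

**Finitely many features.** Spencer (1985) gives $\mathrm{disc}_k\le C\sqrt{k\log(2L/k)}$ for $k\le L$. By Proposition 1, $\rho_k\le C\sqrt{\log(2L/k)/k}$ in this range. Again $\rho_k=0$ for $k>L$. Integration gives the second and third rows.

**Halfspaces.** For $d\ge2$, $\mathrm{disc}_k\asymp k^{1-\beta}$ with $\beta=1/2+1/(2d)$. The lower bound is due to Alexander (1990) and the upper bound to Matoušek (1995). Proposition 1 first gives $\rho_k\le Ck^{-\beta}$. For any integer $t\ge2$, it then gives

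$$c(tk)^{1-\beta}\le1+\sum_{j\le tk}\rho_j\le Ck^{1-\beta}+tk\rho_k.$$

Fixing $t$ large shows that $\rho_k\ge ck^{-\beta}$. Hence $\Gamma(N)\asymp\Lambda(N)\asymp N^{-\beta}$. Since $\beta\le3/4$, standard calibration attains this rate.

**Boxes.** Nikolov (2017) gives $\mathrm{disc}_k\le C_d\log^{d-1/2}(ek)$. Proposition 1 and (3) give the last row.
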